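# Three-Cornered Hat and Clipped Groslambert Covariance: Order-optimal uncertainty domains for independent Gaussian modes and power-law noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-cornered hat estimates the stability of a clock from its comparisons with two others. We determine how narrow its error bar can be when the clocks are independent, centered and Gaussian, with unknown and different noise colors. We first suppose that the noises split into $n$ independent modes with arbitrary variances. For every configuration of variances and every confidence level of at least 90%, we find, up to an absolute constant, the smallest mean width of an interval with guaranteed coverage. One explicit interval, built on a clipped Groslambert covariance, attains this order for all configurations at once. At a fixed level, intervals that use only the three classical estimates lose a factor of order $\sqrt n$ at some configurations. For stationary records, a tapered version has guaranteed coverage for all spectra. At a fixed level, its width has the optimal order among such intervals for every mixture of the five usual power-law noises, for integration times up to a quarter of the record. Finally, in the mode model with four clocks, no interval has the optimal order for all configurations. The constants are large and have not been optimized.

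## I. Introduction

The three-cornered hat [1] and the Groslambert Covariance (GCov) [2] recover the variance of one clock from simultaneous comparisons of three independent clocks. In statistics, the same estimates go back to Grubbs [3]. They may be negative [4], and their accuracy depends on all three clocks. Approximate error bars were given in [5]. Vernotte and Lantz [6] obtained the law of the estimates and proposed Bayesian intervals, which the KLTS method [7] extended down to one Equivalent Degree of Freedom (EDF).

However, [6] and [7] describe the three clocks by a single, known number of EDF. Real clocks have different colors: a reference may be excellent in one band and useless in another. Related cross-spectrum methods assume that the instrument noises [8] or the spectral shape of the common signal [9] are known. To our knowledge, a basic question has remained unanswered: *for three given clocks, what is the narrowest uncertainty domain that any valid method can deliver, and can it be reached without knowing their noises?*

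This paper answers the question up to constant factors. Suppose that the noises split into independent Gaussian modes, and let $u_k$ and $v_k$ be the variances of the comparisons $AB$ and $AC$ in mode $k$. At a fixed confidence level, the optimal width for $\sigma_A^2$ has the order of the solution of

$$\Delta=\sum_k\min\left\{u_k,\ v_k,\ \frac{u_kv_k}{\Delta}\right\}.$$

This can be smaller than the standard deviation of GCov by an arbitrarily large factor. Theorem 1 gives the full dependence on the confidence level and an interval that attains it. Theorem 2 shows that no processing of the three classical estimates can do as well. Theorem 3 treats stationary records, whose Fourier coefficients are not independent. Theorem 4 shows that such adaptation is impossible with four clocks.

Several ideas are borrowed. Two-point bounds for linear functionals are classical [10], and the configuration-by-configuration benchmark is that of Cai, Low and Xia [11]. Clipping has a long history in correlators [12] and in robust estimation [13]. Condition (9) below is a bound on Christoffel functions, as in [14]. The argument for four clocks follows the theory of non-differentiable functionals [15].

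As in [6], we study the direct problem first and the inverse problem second.

## II. Statement of the problem

### A. Clock comparison

*1) Independent modes.* We neglect the counter noise, so that the comparison $BC$ follows from the other two. We observe

$$x_k=A_k-B_k,\qquad y_k=A_k-C_k,\qquad k=1,\dots,n. \tag{1}$$

In the **mode model**, the $3n$ variables $A_k,B_k,C_k$ are independent, centered and Gaussian. Their variances $a_k,b_k,c_k\ge0$ are arbitrary and unknown. We call the list of these variances a **configuration** $P$. The quantity to be measured is

$$\theta=\sigma_A^2=\sum_k a_k.$$

Known weights, such as the transfer function of the Allan variance, are absorbed in the variables.

The model of [6] with an integer number $\nu$ of EDF is the case of $\nu$ identical modes. Periodic stationary noises of any colors have the form (1) in the real Fourier basis. White noises with time-varying levels have this form in the time domain.

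*2) Pair spectra.* We write

$$u_k=a_k+b_k,\qquad v_k=a_k+c_k,\qquad m_k=\min(u_k,v_k).$$

The GCov estimate $\sum_kx_ky_k$ is unbiased and has variance $\sum_k(u_kv_k+a_k^2)$.

### B. Definition of the problem

*1) Honest domains.* Throughout, $0<\alpha\le1/10$ and $\ell=\ln(4/\alpha)$. An interval $D$ computed from the data is **honest** if it contains $\theta$ with probability at least $1-\alpha$ for every configuration. Our benchmark is

$$W_\alpha(P)=\inf_{D\text{ honest}}\mathrm E_P|D|,$$

where $|D|$ is the width. The infimum allows $D$ to be designed specially for $P$.

*2) Two scales.* For $\lambda>0$, set

$$\gamma_k(\lambda)=\min\{u_k,v_k,u_kv_k/\lambda\},\qquad G(\lambda)=\sum_k\gamma_k(\lambda).$$

The function $G$ is continuous and nonincreasing. For $p\ge1$, let $\Delta_p(u,v)$ be the unique positive solution of

$$\Delta=G(\Delta/p), \tag{2}$$

or zero if $G\equiv0$. With $m_{(1)}\ge m_{(2)}\ge\cdots$ the ordered values of $m_k$, set also

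$$\Gamma=\max_j\ m_{(j)}\ln(1+j).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\preceq$ for the order on symmetric matrices.

## III. Direct problem

### A. Statistics of the clipped covariance

Let $h_\lambda(x)=\max\{-\sqrt\lambda,\min(x,\sqrt\lambda)\}$. The **clipped Groslambert covariance** is

$$T(\lambda)=\sum_kh_\lambda(x_k)\,h_\lambda(y_k).$$

The following property allows correlations between modes, as will be needed for stationary records.

**P1.** *Let $A,B,C$ be independent centered Gaussian vectors. Put $x=A-B$, $y=A-C$ and $\theta=\mathrm E|A|^2$. Suppose that $\mathrm{Cov}(x)\preceq\mathrm{diag}(u)$ and $\mathrm{Cov}(y)\preceq\mathrm{diag}(v)$. Let $p\ge2$ and $\lambda_0>0$ satisfy*

$$\max_k\min(u_k,v_k)\le\lambda_0,\qquad G(\lambda_0)\le p\lambda_0.$$

*Then, for every $\lambda\ge\lambda_0$,*

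$$\|T(\lambda)-\theta\|_p\le13\,p\sqrt{\lambda\lambda_0}. \tag{3}$$

*Demonstration.* We use the Gaussian facts (A1)–(A3) of Appendix A. Write $h=h_\lambda$ and $a_k=\mathrm EA_k^2\le\min(u_k,v_k)$. Split the indices into

$$I_0=\{u_k,v_k\le\lambda\},\qquad I_1=\{v_k>\lambda\},\qquad I_2=\{u_k>\lambda\}.$$

These sets are disjoint. On them, $\gamma_k(\lambda)$ equals $u_kv_k/\lambda$, $u_k$ and $v_k$ respectively. The three corresponding sums satisfy $G_0+G_1+G_2\le p\lambda_0$.

*– Both channels quiet.* For $k\in I_0$, (A1) and Chebyshev's inequality give

$$0\le a_k-\mathrm E\,h(x_k)h(y_k)\le a_k\frac{u_k+v_k}{\lambda}\le\frac{2u_kv_k}{\lambda}.$$

The bias from $I_0$ is therefore at most $2G_0$.

The covariance of $(x,y)$ is at most $2\,\mathrm{diag}(u,v)$. Thus, as a function of a standard Gaussian vector, the sum over $I_0$ has squared gradient at most

$$2\sum_{I_0}(u_ky_k^2+v_kx_k^2).$$

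Each of the vectors $(\sqrt{u_k}\,y_k)_{I_0}$ and $(\sqrt{v_k}\,x_k)_{I_0}$ has a covariance with trace at most $p\lambda\lambda_0$ and norm at most $\lambda\lambda_0$. By (A3), the squared gradient has $L^{p/2}$ norm at most $8p\lambda\lambda_0$. By (A2), the centered sum has $L^p$ norm at most $\pi\sqrt2\,p\sqrt{\lambda\lambda_0}$.

*– One channel loud.* For $k\in I_1$, write $h(y_k)=h(-C_k)+\delta_k$, where $|\delta_k|\le|A_k|$. Since $x$ is independent of $C$ and $h$ is odd, the sum $\sum_{I_1}h(x_k)h(-C_k)$ is centered given $C$. Given $C$, its squared gradient is at most $\lambda G_1$. Its $L^p$ norm is thus at most $\frac\pi2\sqrt{p\lambda G_1}$.

The remainder satisfies

$$\Big|\sum_{I_1}\big(h(x_k)\delta_k-a_k\big)\Big|\le\frac12\sum_{I_1}(x_k^2+A_k^2)+G_1.$$

On $I_1$ we have $u_k\le\lambda_0$, and $\mathrm{Cov}(A)\preceq\mathrm{diag}(u)$. By (A3), the remainder has $L^p$ norm at most $2G_1+2p\lambda_0$. The set $I_2$ is treated symmetrically.

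Adding all the terms gives

$$\|T(\lambda)-\theta\|_p\le\big(\pi\sqrt2+\pi/\sqrt2\big)p\sqrt{\lambda\lambda_0}+6p\lambda_0,$$

which implies (3). ∎

### B. Statistics of the estimated resolution

Let $\hat u_k,\hat v_k$ be nonnegative random variables. Put $\hat\Delta=\Delta_p(\hat u,\hat v)$, and let $\hat G$ be the corresponding function $G$.

**P2.** *(a) If $\mathrm E\hat u_k=u_k$, $\mathrm E\hat v_k=v_k$ and $\mathrm E\hat u_k\hat v_k\le3u_kv_k$, then $\mathrm E\hat\Delta\le4\Delta_p(u,v)$.*

*(b) Call $k$ good if $\hat u_k\ge\varepsilon u_k$ and $\hat v_k\ge\varepsilon v_k$. If the sum of $\gamma_k(\lambda)$ over the good indices is at least $p\lambda/2$, then $\hat\Delta\ge\varepsilon p\lambda/2$.*

*Demonstration.* (a) Let $\Delta=\Delta_p(u,v)$. If $\Delta=0$, then $\hat\Delta=0$ almost surely. Otherwise, $\hat\Delta>\Delta$ implies $\hat\Delta=\hat G(\hat\Delta/p)\le\hat G(\Delta/p)$. The last variable has mean at most $3\Delta$.

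(b) We have $\hat G(\varepsilon\lambda/2)\ge\hat G(\varepsilon\lambda)\ge p\,\varepsilon\lambda/2$. The claim follows from (2) and monotonicity. ∎

### C. Configurations that cannot be told apart

**P3.** *Let $a,b,c\ge0$, $u=a+b$, $v=a+c$ and $0<d\le\min(u,v)/2$. Let $\Sigma$ be the covariance matrix of the two comparisons. There is a nonnegative triplet with $a'=a\pm d$ whose covariance matrix satisfies*

$$-\frac{7d}{\sqrt{uv}}\,\Sigma\preceq\Sigma'-\Sigma\preceq\frac{7d}{\sqrt{uv}}\,\Sigma. \tag{4}$$

*The sign is negative if $a$ lies strictly between $b$ and $c$, and positive otherwise.*

*Demonstration.* Assume $b\le c$. If $a\ge c$, add $d$ to $a$. Then $0\preceq\Sigma'-\Sigma\preceq(d/a)\Sigma$, and $a\ge\sqrt{uv}/2$.

If $a<c$, transfer the variance $d$ from $B$ to $A$ when $a\le b$, and from $A$ to $B$ when $a>b$. The donor has variance at least $u/2\ge d$. The quadratic form of $\Sigma'-\Sigma$ is $\pm d(2q_1q_2+q_2^2)$. Since $u\le v$, its modulus is at most

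$$\frac{2d}{\sqrt{uv}}\,(uq_1^2+vq_2^2).$$

Moreover $a^2/(uv)\le1/2$, so $\Sigma\succeq(1-2^{-1/2})\,\mathrm{diag}(u,v)$. This gives (4). ∎

**P4.** *Let $P$ and $P'$ be centered Gaussian laws with covariances $\Sigma$ and $\Sigma^{1/2}(\mathrm{Id}+E)\Sigma^{1/2}$. Suppose that $E$ is symmetric, $\|E\|\le1/4$ and $\operatorname{tr}E^2\le\ell/8$. If an interval $D$ covers $\theta$ under $P$ and $\theta'$ under $P'$, each with probability at least $1-\alpha$, then*

$$P(\theta'\in D)\ge0.6,\qquad \mathrm E_P|D|\ge|\theta'-\theta|/2.$$

*Demonstration.* The data can be written $\Sigma^{1/2}\xi$, so it suffices to take $\Sigma=\mathrm{Id}$. With $\mu_i$ the eigenvalues of $E$,

$$\mathrm E_{P'}\Big(\frac{dP}{dP'}\Big)^2=\prod_i\frac{1+\mu_i}{\sqrt{1+2\mu_i}}\le e^{\sum_i\mu_i^2}\le e^{\ell/8}.$$

Cauchy–Schwarz gives $P(\theta'\notin D)\le(\alpha e^{\ell/8})^{1/2}<0.4$. Hence $D$ contains both values with $P$-probability at least $1/2$. ∎

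## IV. Inverse problem

### A. Principle of the method

The clipping level is obtained by solving (2) with the squared data in place of the variances.

- **S1.** Compute $\hat\Delta=\Delta_\ell\big((x_k^2),(y_k^2)\big)$ and $R=\max_k\min(x_k^2,y_k^2)$. If $R=0$, report $\{0\}$.
- **S2.** Let $\hat\lambda$ be the smallest number $2^i$, $i\in\mathbb Z$, that is at least $\max\{9R,\ 2^{13}\hat\Delta/\ell\}$.
- **S3.** Report the interval $\hat D$ with center $T(\hat\lambda)$ and half-width $38\,\ell\hat\lambda+48R/\alpha^2$.

**Theorem 1.** *In the mode model, $\hat D$ is honest. For every $n\ge1$, every configuration $P$ and every $\alpha\le1/10$,*

$$\mathrm E_P|\hat D|\ \asymp\ W_\alpha(P)\ \asymp\ \Delta_\ell(u,v)+\frac{\Gamma}{\alpha^2}. \tag{5}$$

The first term balances the fluctuations of the quiet modes against the power that cannot be attributed in the loud ones. The second accounts for a large mode of $A$ whose amplitude happened to be small. Both depend on the clocks only through $u$ and $v$.

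For every $j$, (2) gives $\Delta_\ell\ge j\min\{m_{(j)},\ell m_{(j)}^2/\Delta_\ell\}$ when $\Delta_\ell>0$. Hence $\Delta_\ell\ge m_{(j)}\sqrt j$, and

$$\Gamma\le\Delta_\ell. \tag{6}$$

Also $\Delta_1\le\Delta_\ell\le\ell\Delta_1$. At a fixed level, (5) thus reduces to the equation of the Introduction.

Theorem 1 is proved in the next two subsections. If all $m_k$ vanish, then $\theta=0$ and $\hat D=\{0\}$, so we exclude this case.

### B. Accuracy of the algorithm

*1) The largest modes.* The variable $R$ is positive and has a continuous law. Choose $r>0$ with $P(R\le r)=e^{-\ell}=\alpha/4$, and define the deterministic set $J=\{k:m_k>9r\}$.

The bound on the Gaussian density gives $P\{\min(x_k^2,y_k^2)\le r\}\le\sqrt{3r/m_k}$. By independence,

$$\prod_{k\in J}\frac{m_k}{3r}\le e^{2\ell}=\frac{16}{\alpha^2}.$$

Every factor exceeds 3, so the sum of the factors is at most their product. Consequently,

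$$|J|\le2\ell,\qquad\sum_{k\in J}m_k\le\frac{48r}{\alpha^2}. \tag{7}$$

*2) The clipping level is high enough.* Let $\lambda_1$ solve $\sum_{k\notin J}\gamma_k(\lambda_1)=\ell\lambda_1$, with $\lambda_1=0$ if the sum vanishes. Put $\lambda_0=\max(9r,\lambda_1)$. On the event $R>r$, we have $\hat\lambda\ge9r$.

Suppose that $\lambda_1>9r$. The weights $\gamma_k(\lambda_1)/\lambda_1$, $k\notin J$, then lie in $[0,1]$ and sum to $\ell$. Take $\hat u_k=x_k^2$, $\hat v_k=y_k^2$ and $\varepsilon=2^{-12}$ in P2(b). The indices fail to be good independently, each with probability at most $2\sqrt{2\varepsilon/\pi}<0.025$. If $Z$ is the total weight of those that fail, then

$$P(Z>\ell/2)\le e^{-3\ell/2}\,\mathrm Ee^{3Z}\le\exp\{-3\ell/2+0.025(e^3-1)\ell\}\le e^{-\ell}.$$

Outside this event, P2(b) gives $2^{13}\hat\Delta/\ell\ge\lambda_1$. In all cases,

$$P(R>r\text{ and }\hat\lambda\ge\lambda_0)\ge1-\alpha/2. \tag{8}$$

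*3) Coverage.* Apply P1 with $p=\ell$ to the modes outside $J$. For $\lambda\ge\lambda_0$, Markov's inequality shows that their contribution to $T(\lambda)-\theta$ exceeds $36\ell\lambda$ in modulus with probability at most

$$(13/36)^\ell(\lambda_0/\lambda)^{\ell/2}\le e^{-\ell}\lambda_0/\lambda.$$

The sum over all $\lambda=2^i\ge\lambda_0$ is at most $2e^{-\ell}=\alpha/2$.

By (7), on $R>r$ the modes of $J$ contribute at most $2\ell\hat\lambda+48R/\alpha^2$ in modulus. Together with (8), this proves that $\hat D$ is honest.

*4) Width.* P2(a) gives $\mathrm E\hat\Delta\le4\Delta_\ell$. Using the quieter channel in each mode, we have

$$R\le\Gamma\,\sup_j\frac{g_j^2}{\ln(1+j)}$$

for standard normal variables $g_j$. This supremum exceeds $t$ with probability at most $2\sum_j(1+j)^{-t/2}$, so $\mathrm ER\lesssim\Gamma$. Since $\ell\lesssim\alpha^{-2}$, we obtain

$$W_\alpha(P)\le\mathrm E_P|\hat D|\lesssim\Delta_\ell+\Gamma/\alpha^2.$$

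### C. No honest domain is narrower in order

Let $D$ be honest.

*1) The first term.* Put $\lambda=\Delta_\ell/\ell$ and $\gamma_k=\gamma_k(\lambda)$. In each mode with $\gamma_k>0$, P3 provides a move of size $d_k=\gamma_k/28$. One of the two signs accounts for at least half of $\sum_k\gamma_k=\Delta_\ell$. Perform only the moves of that sign. Then $|\theta'-\theta|\ge\Delta_\ell/56$.

Let $t_k=\gamma_k/\sqrt{u_kv_k}$. We have $t_k\le1$ and $\sum_kt_k^2\le\sum_k\gamma_k/\lambda=\ell$. By (4), the relative change $E$ of the covariance consists of $2\times2$ blocks of norm at most $t_k/4$. Hence $\|E\|\le1/4$ and $\operatorname{tr}E^2\le\ell/8$. P4 gives

$$\mathrm E_P|D|\ge\Delta_\ell/112.$$

*2) The second term.* Let $j$ attain the maximum in $\Gamma$, and put $m=m_{(j)}$. The modes whose ranks lie between $j/2$ and $j$ number at least $j/2$. By maximality of $j$, they satisfy $m\le m_k\le2m$.

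In such a mode, the combination $sx_k+(1-s)y_k$ of least variance is independent of $x_k-y_k$. Its variance is

$$w_k=a_k+\frac{b_kc_k}{b_k+c_k}\in[m/2,\,2m],$$

with $0/0=0$. Let $g_k$ be this combination divided by $\sqrt{w_k}$.

Take $d=\rho\Gamma$ with $\rho\ge2$, so that $d\ge m$. Adding $d$ to $a_k$ in this one mode has likelihood ratio

$$L_k=\Big(1+\frac d{w_k}\Big)^{-1/2}\exp\Big\{\frac{g_k^2}{2}\Big(1-\frac{w_k}{w_k+d}\Big)\Big\}.$$

It follows that

$$L_k\ge\sqrt{\frac m{3d}}\ \max\{1,e^{-1/2}Z_k\},\qquad Z_k=e^{g_k^2/2}\,\mathbf 1\{g_k^2\le\ln(1+j)\}.$$

The $Z_k$ are independent, bounded by $\sqrt{1+j}$, and have mean $\sqrt{2\ln(1+j)/\pi}$. By Chebyshev's inequality, their average exceeds half this mean with probability at least $0.9$, once $j$ exceeds an absolute constant. For smaller $j$ we use the term 1 in the maximum. Thus the average $\bar L$ of the $L_k$ satisfies

$$P(\bar L\ge\eta/\sqrt\rho)\ge0.9$$

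for an absolute constant $\eta>0$.

All these alternatives have the same stability $\theta+d$. Honesty therefore implies

$$\alpha\ge\mathrm E_P\big[\bar L\,\mathbf 1\{\theta+d\notin D\}\big]\ge\frac\eta{\sqrt\rho}\big[P(\theta+d\notin D)-0.1\big].$$

Choose $\rho=(0.3\eta/\alpha)^2$ if this number is at least 2. Then $D$ contains both $\theta$ and $\theta+d$ with probability at least $1/2$, so $\mathrm E_P|D|\gtrsim\Gamma/\alpha^2$. Otherwise $\alpha^{-2}\lesssim1$, and the same bound follows from (6) and the first term. This completes the proof of Theorem 1. ∎

### D. Influence of the EDF and of the noise colors

*1) One color.* For $\nu$ identical modes,

$$\Delta_\ell=\min\Big\{\sigma_{AB}^2,\ \sigma_{AC}^2,\ \sigma_{AB}\,\sigma_{AC}\sqrt{\ell/\nu}\Big\}.$$

The alternative of Section IV-C1 also has identical modes. At a fixed level, this is therefore the optimal order even for methods that are valid only in the model of [6]. With 1 EDF, the optimal width is of order $\min(\sigma_{AB}^2,\sigma_{AC}^2)/\alpha^2$.

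*2) Detection limit.* Suppose that $A$ is the quietest clock in every mode. All the moves of P3 are then upward. By P4, every upper limit with guaranteed coverage is at least $\sigma_A^2+\Delta_\ell/28$ with probability at least $0.6$. This holds even if $A$ is perfect.

*3) One red reference.* Take $u_k=1$ and $v_k=1+Hk^{-\beta}$, with $\beta>1$. At a fixed level, and with constants depending on $\beta$, the optimal width is of order

$$\sqrt n+\min\{n,\ H^{1/(1+\beta)}\}.$$

The standard deviation of GCov is of order $\sqrt n+H^{1/2}$. Clipping changes the exponent with which the bad reference enters the error bar.

*4) The three classical estimates.* These estimates are sufficient statistics when the clocks have one color [7]. With different colors, they can lose the information that makes $A$ measurable.

**Theorem 2.** *In the mode model with $n\ge2$, there is a configuration with $\sigma_A^2=n$ and $\mathrm E|\hat D|\lesssim\sqrt n/\alpha^2$ at which every honest domain depending only on the three classical estimates has mean width at least $n/2$.*

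*Demonstration.* Let $P_H$ have all variances equal to 1, except $c_1=H\ge1$. Then $\Delta_\ell\le2+2\sqrt{\ell n}$ and $\Gamma=2\ln(1+n)$, which gives the bound on $\hat D$. Let $P_H'$ have $a_k=2$, $b_k=0$ and the same $c_k$.

The three estimates are in one-to-one correspondence with

$$\Big(\sum_kx_k^2,\quad H^{-1/2}\sum_kx_ky_k,\quad H^{-1}\sum_ky_k^2\Big).$$

Under either configuration, this is a polynomial map of a standard Gaussian vector. As $H\to\infty$, its coefficients converge to those of

$$\Big(\sum_kx_k^2,\ -x_1g,\ g^2\Big),$$

where $g=C_1/\sqrt H$ is standard normal and independent of $x$. The limit has the same law in both cases, and its differential is surjective almost everywhere.

By (A4), the two laws of the estimates are within $0.1$ in total variation for large $H$. Under $P_H$, the domain then contains both $n$ and $2n$ with probability at least $0.7$. ∎

### E. Stationary records

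*1) Setting.* Let the three noises now be independent centered stationary Gaussian sequences, with arbitrary spectral measures. We observe $N$ consecutive values of the comparisons. The target $\theta$ is the variance of $A$ after a known real filter $\Psi$ of length at most $N/2+1$. This leaves $M\ge N/2$ filtered values $\mathsf z_{AB,t}$ and $\mathsf z_{AC,t}$, $0\le t<M$. In this subsection, honest means valid for all triplets of spectral measures.

For the Allan variance, the record consists of the second differences of phase at the sampling interval $\tau_0$, and lasts $T_{\rm rec}=(N+1)\tau_0$. For $\tau=s\tau_0$,

$$\Psi(\omega)=\frac{\big(1+e^{i\omega}+\dots+e^{i(s-1)\omega}\big)^2}{\sqrt2\,\tau}.$$

We write $\langle\cdot\rangle$ for the mean over $\omega\in[-\pi,\pi]$, and $|\omega|$ for the distance to $2\pi\mathbb Z$.

*2) Algorithm.* Put $L=\lceil M/10\rceil$ and

$$\mathcal E(\omega)=\frac1L\sum_{t=0}^{L-1}e^{-t/L+it\omega}=\frac{1-e^{-1+iL\omega}}{L\,(1-e^{-1/L+i\omega})}.$$

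The closed form shows that

$$\kappa(\omega):=|\mathcal E(\omega)|^{10}\asymp(1+N|\omega|)^{-10}.$$

Let $w_t$ and $w_t'$ be the coefficients of $\mathcal E^{10}$ and $\mathcal E^5$. Both tapers are supported in $0\le t<M$. For $\omega_k=2\pi k/N$, $0\le k<N$, define

$$X_k=\zeta\sum_tw_t\,\mathsf z_{AB,t}\,e^{-it\omega_k},\qquad\hat u_k=\Big|\sum_tw_t'\,\mathsf z_{AB,t}\,e^{-it\omega_k}\Big|^2,$$

where $\zeta^{-2}=N\sum_tw_t^2$. Define $Y_k$ and $\hat v_k$ in the same way from $\mathsf z_{AC}$.

Let $x$ and $y$ list the real and imaginary parts of the $X_k$ and $Y_k$. Let $\hat\lambda$ be the smallest $2^i$ that is at least $K\alpha^{-3}\Delta_1(\hat u,\hat v)$, where $K$ is a sufficiently large absolute constant. Report $T(\hat\lambda)\pm\hat\lambda$, or $\{0\}$ if $\Delta_1(\hat u,\hat v)=0$.

*3) Result.* If $F$ is the spectral measure of $\mathsf z_{AB}$, then

$$\tilde u_k:=\mathrm E\hat u_k=\int\kappa(\omega-\omega_k)\,dF(\omega).$$

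Define $\tilde v_k$ likewise, and put $\tilde\Delta=\Delta_1(\tilde u,\tilde v)$.

When the clocks have spectral densities $f_A,f_B,f_C$, put $f_x=f_A+f_B$, $f_y=f_A+f_C$, $S_x=|\Psi|^2f_x$ and $S_y=|\Psi|^2f_y$. Let $\Delta_*$ be the positive solution of

$$\Delta_*=\Big\langle\min\Big\{S_x,\ S_y,\ \frac{S_xS_y}{N\Delta_*}\Big\}\Big\rangle,$$

or zero if $S_xS_y=0$ almost everywhere.

**Theorem 3.** *In this setting:*

*(i) The interval is honest, and its mean width is $\lesssim\alpha^{-3}\tilde\Delta$ for all spectral measures.*

*(ii) Suppose that, for some $K_0\ge1$, each of the three densities satisfies*

$$|Q(\omega)|^2f(\omega)\le K_0N\,\langle|Q|^2f\rangle\quad\text{for all }\omega\text{ and all }Q=\sum_{t=1}^Nq_te^{it\omega}. \tag{9}$$

*Then every honest domain, even one using the whole unfiltered record, has mean width $\gtrsim\Delta_*/\sqrt{K_0}$.*

*(iii) Consider the Allan variance with $\tau\le T_{\rm rec}/4$. Suppose that each density has the form $\sum_{\beta=0}^4H_\beta|2\sin(\omega/2)|^\beta$, with its own levels $H_\beta\ge0$. Then (9) holds with an absolute $K_0$, and $\tilde\Delta\lesssim\Delta_*$. The interval is therefore optimal within a factor depending only on $\alpha$.*

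The exponents $\beta=0,\dots,4$ run from random walk FM to white PM. A method that assumes the power-law form may do better, but is not required to be valid outside that form.

*Demonstration of (i).* The case $\tilde\Delta=0$ is trivial, because one filtered comparison then vanishes. By Parseval's identity, the contributions of $A$ to the coordinates of $x$ have total variance $\theta$. Also $\zeta^{-2}=\sum_k\kappa(\omega-\omega_k)^2\asymp1$, and $\sum_k\kappa(\omega-\omega_k)\lesssim1$. For complex $z_k$, Cauchy–Schwarz gives

$$\mathrm E\Big|\sum_kz_kX_k\Big|^2\le\zeta^2\int\Big(\sum_k|z_k|\,\kappa(\omega-\omega_k)\Big)^2dF\le K_1\sum_k|z_k|^2\tilde u_k,$$

with $K_1$ absolute. The same holds for $Y$.

The covariance hypotheses of P1 thus hold with the levels $K_1\tilde u_k$ and $K_1\tilde v_k$, each listed twice. By (2), $\min(\tilde u_k,\tilde v_k)\le\tilde\Delta$ for all $k$. Hence P1 applies with $p=2$ and $\lambda_0=K_1\tilde\Delta$. For $\Lambda\ge\lambda_0$, Chebyshev's inequality gives

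$$P\{|T(\lambda)-\theta|>\lambda\text{ for some }\lambda=2^i\ge\Lambda\}\le1352\,\lambda_0/\Lambda. \tag{10}$$

Each $\hat u_k$ is a sum of two squared centered Gaussians, one of which has variance at least $\tilde u_k/2$. The same is true of $\hat v_k$. An index therefore fails to be good, in the sense of P2(b), with probability at most $2.3\sqrt\varepsilon$.

Take $\varepsilon=\alpha^2/100$. By Markov's inequality, the good indices carry at least half of $\sum_k\gamma_k(\tilde\Delta)=\tilde\Delta$ with probability at least $1-\alpha/2$. On this event, P2(b) gives $\hat\lambda\ge\Lambda:=K\tilde\Delta/(200\alpha)$. For $K$ large enough, (10) is at most $\alpha/2$, which proves coverage. The width bound follows from P2(a). ∎

*Demonstration of (ii).* Assume $\Delta_*>0$. Put

$$\gamma=\min\Big\{f_x,\ f_y,\ \frac{|\Psi|^2f_xf_y}{N\Delta_*}\Big\},\qquad t=\frac{\gamma}{\sqrt{f_xf_y}},$$

with $t=0$ where $\gamma=0$. Then $\langle|\Psi|^2\gamma\rangle=\Delta_*$ and $N\langle t^2\rangle\le1$.

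At each frequency, apply P3 with $d=\varepsilon\gamma$ and $\varepsilon=1/(40\sqrt{K_0})$. Keep only the moves of the sign that carries at least half of $\langle|\Psi|^2\gamma\rangle$. The new densities are even and nonnegative, and $|\theta'-\theta|\ge\varepsilon\Delta_*/2$. The spectral matrix $\mathbf f$ of the comparisons changes by $\mathbf f^{1/2}\mathbf E\,\mathbf f^{1/2}$, where $\|\mathbf E(\omega)\|\le7\varepsilon t(\omega)$.

Let $\mathcal H$ be the space of functions $\phi=\mathbf f^{1/2}(Q_1,Q_2)^{\mathsf T}$, with $Q_1,Q_2$ as in (9) and squared norm $\langle|\phi|^2\rangle$. This squared norm is the covariance form of the record. The relative change $E$ of the covariance therefore has the same nonzero eigenvalues as the compression to $\mathcal H$ of multiplication by $\mathbf E$.

Now

$$|\phi|^2=|Q_1+Q_2|^2f_A+|Q_1|^2f_B+|Q_2|^2f_C,$$

so (9) gives $|\phi(\omega)|^2\le K_0N\langle|\phi|^2\rangle$. Evaluation at $\omega$ has rank at most two. An orthonormal basis $(\phi_i)$ of $\mathcal H$ thus satisfies $\sum_i|\phi_i(\omega)|^2\le2K_0N$. Hence

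$$\operatorname{tr}E^2\le\sum_i\langle|\mathbf E\phi_i|^2\rangle\le98\,\varepsilon^2K_0N\langle t^2\rangle\le1/16.$$

In particular $\|E\|\le1/4$, and P4 concludes. ∎

Part (iii) is proved in Appendix B.

### F. Case of four clocks

With three references, one would like to use the best two in each mode. We show that this cannot be done adaptively at a bounded cost.

Extend the mode model to a clock $A$ and three independent references, with one real observation of each comparison per mode. Let $\Theta_n$ be the set of configurations in which, in every mode, $A$ and at least two references have variance at most 2.

For a given $P\in\Theta_n$, apply Theorem 1 to two such references in each mode. The resulting interval is honest for all four-clock configurations. Hence $W_\alpha(P)\lesssim\sqrt n/\alpha^2$ throughout $\Theta_n$.

**Theorem 4.** *Fix $\alpha\le1/10$. In the four-clock mode model, every sequence of honest domains $D_n$ satisfies*

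$$n^{-1/2}\sup_{P\in\Theta_n}\mathrm E_P|D_n|\longrightarrow\infty.$$

*Demonstration.* Consider one mode with variances $\vartheta=(a,b_1,b_2,b_3)$. Let $\varphi_\vartheta$ be the density of its three comparisons $(x_1,x_2,x_3)$. Let $p_\vartheta$ be the average of this density over the permutations of the references. Fix $H\ge2$ and put $q=p_{(2,2,2,H)}$. For $\vartheta\in(1,2)^4$, the ratio $p_\vartheta/q$ is bounded, since the covariance matrices are ordered.

*– A density property.* Let $\mathcal S$ be the space of even, permutation-invariant, mean-zero functions in $L^2(q)$. We claim that the functions $p_\vartheta/q-1$, $\vartheta\in(1,2)^4$, span a dense subspace of $\mathcal S$.

Let $\psi\in\mathcal S$ be orthogonal to them. Then $\int\psi\varphi_\vartheta=0$ on $(1,2)^4$. We have

$$2\partial_a\varphi=(\partial_1+\partial_2+\partial_3)^2\varphi,\qquad2\partial_{b_i}\varphi=\partial_i^2\varphi.$$

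Differentiate repeatedly at the center of the cube, where the density is $\varphi_0$. This gives $\int\psi\,\Pi(\partial)\varphi_0=0$ for every polynomial $\Pi(\xi)$ in the algebra generated by $(\xi_1+\xi_2+\xi_3)^2$ and the $\xi_i^2$.

In terms of the elementary symmetric polynomials, this algebra contains $e_1^2$, $e_3^2$ and

$$e_2=\tfrac12\Big(e_1^2-\sum_i\xi_i^2\Big),\qquad e_1e_3=\tfrac12\Big(e_2^2-\sum_{i<j}\xi_i^2\xi_j^2\Big).$$

These four generate all even symmetric polynomials. Since $\psi$ and $\varphi_0$ are even and symmetric, the integral vanishes for every polynomial $\Pi$. Thus $\psi\in L^2(\varphi_0)$ is orthogonal to all Hermite polynomials, and $\psi=0$. The claim follows.

*– Two close mixtures.* The statistic $U=(x_1x_2+x_1x_3+x_2x_3)/3$ is unbiased for $a$. Conditioning on the three quiet clocks shows that its variance $V$ under $q$ is at least $H$.

By the claim, some finite combination $\psi=\sum_js_j(p_{\vartheta_j}/q-1)$ lies within $1/2$ of $(U-2)/\sqrt V$ in $L^2(q)$. With $a^{(j)}$ the first coordinate of $\vartheta_j$,

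$$\int\psi^2q\le\frac94,\qquad\sum_js_j(a^{(j)}-2)=\int\psi\,(U-2)\,q\ge\frac{\sqrt H}2.$$

Put $\varepsilon=1/(10\sqrt n)$, and let $s_j^\pm$ be the positive and negative parts of $s_j$. Define two priors, indexed by $\pm$, as follows. Each mode independently receives $\vartheta_j$ with probability $\varepsilon s_j^\pm$, and $(2,2,2,H)$ otherwise. Its references are then permuted at random. For large $n$, both priors are well defined and supported in $\Theta_n$.

The one-mode marginal densities satisfy $q_+-q_-=\varepsilon\psi q$, and $q_-\ge q/2$ for large $n$. Their $\chi^2$ divergence is at most $0.045/n$. The two laws of the full data are therefore within $0.11$ in total variation.

The prior means of $\theta$ differ by at least $\sqrt{nH}/20$. Under either prior, $\theta$ has variance at most $n/4$, so it lies within $2\sqrt n$ of its mean with probability at least $15/16$. Under the second mixture, $D_n$ therefore meets both neighborhoods with probability at least $1-2\alpha-1/8-0.11>1/2$. For large $n$,

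$$\sup_{\Theta_n}\mathrm E|D_n|\ge\frac12\Big(\frac{\sqrt H}{20}-4\Big)\sqrt n.$$

Since $H$ is arbitrary, the theorem follows. ∎

## V. Conclusion

For three independent Gaussian clocks with independent modes, (5) gives the optimal width of the uncertainty domain up to an absolute constant. It holds for every configuration, from one mode upward, and at every level of at least 90%. The clipped Groslambert covariance attains it without being told the noise levels. The three classical estimates cannot, and with four clocks no method adapts in this way.

For stationary Gaussian records, coverage holds for all spectra. Optimality of the order is proved at a fixed level for power-law mixtures with $\tau\le T_{\rm rec}/4$. It is not proved for arbitrary spectra, such as those with pure lines.

Our constants are far too large for routine use. The results identify the attainable resolution and a form of estimator that reaches it, while a tight calibration remains to be found. The rate at which the four-clock loss grows is also left open.

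## References

[1] J. E. Gray and D. W. Allan, "A method for estimating the frequency stability of an individual oscillator," *Proc. 28th Annual Symposium on Frequency Control*, 1974.

[2] D. Fest, J. Groslambert and J.-J. Gagnepain, "Individual characterization of an oscillator by means of cross-correlation or cross-variance method," *IEEE Trans. Instrum. Meas.*, vol. 32, 1983.

[3] F. E. Grubbs, "On estimating precision of measuring instruments and product variability," *J. Amer. Statist. Assoc.*, vol. 43, 1948.

[4] A. Premoli and P. Tavella, "A revisited three-cornered hat method for estimating frequency standard instability," *IEEE Trans. Instrum. Meas.*, vol. 42, 1993.

[5] C. R. Ekstrom and P. A. Koppang, "Error bars for three-cornered hats," *IEEE Trans. UFFC*, vol. 53, 2006.

[6] F. Vernotte and É. Lantz, "Three-cornered hat and Groslambert covariance: A first attempt to assess the uncertainty domains," *IEEE Trans. UFFC*, vol. 66, 2019; arXiv:1810.01530.

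[7] É. Lantz et al., "KLTS: A rigorous method to compute the confidence intervals for the three-cornered hat and for Groslambert covariance," arXiv:1904.05849.

[8] A. Baudiquez et al., "The statistics of the cross-spectrum and the spectrum average: Generalization to multiple instruments," arXiv:2202.13969.

[9] B. Allen and J. D. Romano, "Detecting a stochastic background of gravitational radiation: Signal processing strategies and sensitivities," *Phys. Rev. D*, vol. 59, 1999.

[10] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[11] T. T. Cai, M. G. Low and Y. Xia, "Adaptive confidence intervals for regression functions under shape constraints," *Ann. Statist.*, vol. 41, 2013.

[12] J. H. Van Vleck and D. Middleton, "The spectrum of clipped noise," *Proc. IEEE*, vol. 54, 1966.

[13] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, 2012.

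[14] G. Mastroianni and V. Totik, "Weighted polynomial inequalities with doubling and $A_\infty$ weights," *Constr. Approx.*, vol. 16, 2000.

[15] A. W. van der Vaart, "On differentiable functionals," *Ann. Statist.*, vol. 19, 1991.

[16] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Trans. Inform. Theory*, vol. 4, 1958.

[17] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.*, vol. 1206, 1986.

[18] D. E. Alexandrova, V. I. Bogachev and A. Yu. Pilipenko, "On the convergence of induced measures in variation," *Sb. Math.*, vol. 190, 1999.

## Appendix

### A. Gaussian facts

**(A1) Price's formula [16].** Let $h$ be odd and Lipschitz, and let $(x,y)$ be centered Gaussian with covariance $a\ge0$. Then

$$\mathrm E\,h(x)h(y)=\int_0^a\mathrm E_t[h'(x)h'(y)]\,dt,$$

where $\mathrm E_t$ refers to the same variances and covariance $t$.

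**(A2) Maurey–Pisier inequality [17].** For a Lipschitz function $\Phi$ of a standard Gaussian vector and $p\ge2$,

$$\|\Phi-\mathrm E\Phi\|_p\le\frac\pi2\sqrt p\ \big\|\,|\nabla\Phi|\,\big\|_p.$$

**(A3)** For a centered Gaussian vector $\xi$ with covariance $\Sigma$ and $r\ge1$,

$$\big\|\,|\xi|^2\big\|_r\le\operatorname{tr}\Sigma+2r\|\Sigma\|.$$

Indeed, integration by parts gives $\mathrm E|\xi|^{2r}\le\big(\operatorname{tr}\Sigma+2(r-1)\|\Sigma\|\big)\mathrm E|\xi|^{2r-2}$, and Hölder's inequality concludes.

**(A4) A special case of [18].** Let polynomial maps of bounded degree between fixed Euclidean spaces converge coefficientwise to a map whose differential is surjective almost everywhere. Then their images of the standard Gaussian law converge in total variation.

### B. Power-law noises

We prove Theorem 3(iii). Inequality (9) and inequality (11) below are preserved under nonnegative linear combinations. It suffices to treat one density $f\asymp|\omega|^\beta$, with $0\le\beta\le4$.

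*1) Condition (9).* Put $g(\omega)=(|\omega|+1/N)^\beta$. Then $g(\omega)\le(1+N|\omega-\omega'|)^4g(\omega')$.

Fix a smooth, compactly supported function $\chi$ equal to 1 on $[0,1]$. The kernel $\sum_t\chi(t/N)e^{it\omega}$ reproduces $Q$ by convolution, and its modulus is $\lesssim N(1+N|\omega|)^{-3}$. Cauchy–Schwarz gives

$$|Q(\omega)|^2g(\omega)\lesssim N\langle|Q|^2g\rangle.$$

For a small absolute $\eta>0$, the arc $|\omega|\le\eta/N$ thus carries at most half of $\langle|Q|^2g\rangle$. Outside this arc, $g\lesssim f$. Hence $\langle|Q|^2g\rangle\lesssim\langle|Q|^2f\rangle$. Since $f\lesssim g$ everywhere, (9) follows.

*2) Leakage.* Let $\delta(\omega)$ be the distance to $(2\pi/s)\mathbb Z$. Up to a factor independent of $\omega$, the filtered density $S=|\Psi|^2f$ is comparable to

$$S_0(\omega)=|\omega|^{\beta-4}\delta(\omega)^4.$$

Suppose that $\delta(\omega)\ge1/N$, and put $\rho=1+N|\omega-\omega'|$. Then $\delta(\omega')\le\rho\,\delta(\omega)$.

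If $|\omega'|\ge1/N$, we also have $|\omega|\le\rho|\omega'|$, so $S_0(\omega')\le\rho^8S_0(\omega)$. If $|\omega'|<1/N$, then

$$S_0(\omega')=|\omega'|^\beta\le S_0(1/N)\le(\rho+2)^8S_0(\omega).$$

The kernel $\kappa$ decays with exponent 10. Therefore, whenever $|\omega-\omega_k|\le\pi/N$ and $\delta(\omega)\ge1/N$,

$$N\big\langle\kappa(\cdot-\omega_k)\,S\big\rangle\lesssim S(\omega). \tag{11}$$

Since $s\le N$, these frequencies fill at least half of each cell $|\omega-\omega_k|\le\pi/N$. They are the same for all clocks and all $\beta$. On them, $N\tilde u_k\le K_2S_x(\omega)$ and $N\tilde v_k\le K_2S_y(\omega)$, with $K_2$ absolute.

If $\Delta_*=0$, it follows that $\tilde\Delta=0$. Otherwise, averaging over these frequencies and summing over the cells gives

$$\sum_k\min\Big\{\tilde u_k,\ \tilde v_k,\ \frac{\tilde u_k\tilde v_k}{K_2\Delta_*}\Big\}\le2K_2\Delta_*.$$

By monotonicity in (2), $\tilde\Delta\le2K_2\Delta_*$. ∎
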